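# A Short Proof of the Existence Theorem for Inductive Learning of Possibilistic Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inductive learning under possibilistic stable models asks for rules that, added to a background program, make all positive examples stable and no negative example stable. For finitely many atoms and a finite chain of weights, Hu, Wang, Huang and Wang (2025) characterised the solvable tasks by four conditions. This paper gives a short, self-contained proof of their theorem under the same assumptions. We first determine which Gelfond–Lifschitz operators can be obtained by extending the background program, and then write down a suitable operator directly. The proof uses two short lemmas and one construction of programs. When the task is listed explicitly, the construction also yields a solution, not necessarily a minimal one, in polynomial time.

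**Keywords:** possibilistic logic programs, inductive logic programming, Gelfond–Lifschitz operator

## 1 Introduction

Logic programs under stable models (Gelfond and Lifschitz 1988) are a standard language for reasoning with incomplete knowledge. Possibilistic normal logic programs, or poss-NLPs, attach a weight to each rule, and their stable models attach a weight to each conclusion (Nicolas et al. 2006).

Hu et al. (2025) introduced the problem of learning poss-NLPs from examples. Their main result, Theorem 3.1, determines when a learning task has a solution, and both of their learning algorithms start by applying it. Their proof, the only earlier one we know of, builds one program to support positive examples and another to block negative ones. It then studies how these programs interact with each other and with the background.

This analysis can be avoided. The stable models of a program depend only on the operator that sends a set $S$ of atoms to the least model of the reduct with respect to $S$. Such an operator is easier to design than a program.

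**Example 1.1.** Let the atoms be $a,b$, the weights $0.4<0.6$, and the background $\{(a\leftarrow \mathit{not}\ b,\ 0.6)\}$. We want $\{(b,0.4)\}$ to be stable and $\{(a,0.6)\}$ not to be. Consider
$$
g(S)=\begin{cases}\{(b,0.4)\} & \text{if } b\in S,\\ \{(a,0.6),(b,0.6)\} & \text{otherwise.}\end{cases}
$$
The atoms of $g(S)$ form the set $S$ only when $S=\{b\}$. Hence any extension of the background with operator $g$ solves the task, and Lemma 3.2 below supplies one.

Like Hu et al., we work with finitely many atoms and a finite chain of weights, and a hypothesis may contain any normal rules over them. The contributions are the following.

- We prove the existence theorem in full, using no result of Hu et al. The only theorem quoted is the Knaster–Tarski theorem.
- We cover positive examples and exclude negative examples by a single infimum formula. If there are no positive examples, one value of the formula is changed.
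- For explicitly listed tasks, we construct a solution in polynomial time whenever one exists. The bound given by Hu et al. for their algorithm ILPSM is $O(n2^n)$ in the input size $n$.

The passage from operators to programs adapts a construction of Marek and Remmel (2009) to weights and background knowledge. We prove the version that we need.

Section 2 fixes the notation. Section 3 presents the theorem and its two lemmas, and Section 4 derives the algorithm. Section 5 compares the argument with earlier work, and Section 6 concludes. Complete proofs are in the appendix.

## 2 Preliminaries

We use the definitions of Nicolas et al. (2006) and Hu et al. (2025), writing interpretations as functions. Removing the bar from a symbol means forgetting the weights.

### 2.1 Possibilistic logic programs

Let $\mathcal A$ be a finite set of atoms, and let $(\mathcal Q,\le)$ be a finite chain of weights with greatest element $\mu$. Let $\bot$ be a new element below all weights.

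A *possibilistic interpretation* (here just *interpretation*) is a function $\overline I:\mathcal A\to\mathcal Q\cup\{\bot\}$. It is identified with the set of pairs $(x,\overline I(x))$ such that $\overline I(x)\ne\bot$. Thus $I=\{x\mid \overline I(x)\neq\bot\}$. We call $\overline I$ *total* if $I=\mathcal A$.

Under the pointwise order $\sqsubseteq$, the interpretations form a finite lattice, with join $\sqcup$. Note that $\overline I\sqsubseteq\overline J$ implies $I\subseteq J$. The greatest interpretation $\overline M$ gives every atom the weight $\mu$. It is total, and $\inf\emptyset=\overline M$.

A *rule* has the form $(p\leftarrow X,\mathit{not}\ Y,\ \alpha)$, where $p\in\mathcal A$, $X,Y\subseteq\mathcal A$ and $\alpha\in\mathcal Q$. It is *definite* if $Y=\emptyset$. A *poss-NLP* is a set of rules in which no unweighted rule appears twice. The program $\overline P_1\sqcup\overline P_2$ consists of the rules of both programs, where a shared rule keeps the larger weight.

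### 2.2 Possibilistic stable models

The *reduct* of $\overline P$ with respect to $S\subseteq\mathcal A$ is the definite program
$$
\overline P^S=\{(p\leftarrow X,\ \alpha)\mid (p\leftarrow X,\mathit{not}\ Y,\ \alpha)\in\overline P,\ Y\cap S=\emptyset\}.
$$
Its unweighted version is $P^S$, and $\mathit{lfp}(T_{P^S})$ is the least set of atoms closed under the rules of $P^S$.

Write $\overline I[X]=\{\overline I(x)\mid x\in X\}$ and $\max\emptyset=\bot$. The *immediate consequence operator* is given by
$$
\mathcal T_{\overline P}(\overline I)(p)=\max\{\min(\{\alpha\}\cup\overline I[X])\mid (p\leftarrow X,\mathit{not}\ Y,\ \alpha)\in\overline P,\ Y\cap I=\emptyset\}.
$$
For a definite program $\overline D$ this operator is monotone, and its least fixpoint is denoted by $\mathit{Cn}(\overline D)$. The *Gelfond–Lifschitz operator* of $\overline P$ and the set of its *poss-stable models* are
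$$
\Gamma_{\overline P}(S)=\mathit{Cn}(\overline P^S),\qquad \mathit{PSM}(\overline P)=\{\overline I\mid \Gamma_{\overline P}(I)=\overline I\}.
$$

We call $\overline I$ a *model* of a definite program $\overline D$, written $\overline I\models\overline D$, if $\mathcal T_{\overline D}(\overline I)\sqsubseteq\overline I$. Equivalently, $\overline I(p)\ge\min(\{\alpha\}\cup\overline I[X])$ for every rule $(p\leftarrow X,\ \alpha)$ of $\overline D$. Three basic facts will be used.

- **(M1)** The infimum of any set of models of $\overline D$ is a model, and $\mathit{Cn}(\overline D)$ is the least model.
- **(M2)** If $S\subseteq S'$, then every model of $\overline P^S$ is a model of $\overline P^{S'}$.
- **(M3)** The models of $(\overline P_1\sqcup\overline P_2)^S$ are the common models of $\overline P_1^S$ and $\overline P_2^S$.

Fact (M1) is the Knaster–Tarski theorem (Tarski 1955) in the following form. For a monotone map $f$ on a complete lattice, the elements $u$ with $f(u)\le u$ are closed under infima, and the least of them is the least fixpoint of $f$. Fact (M2) holds because $\overline P^{S'}\subseteq\overline P^S$. Fact (M3) holds because a satisfied rule remains satisfied when its weight is lowered.

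## 3 Existence of Solutions for Induction Tasks

We first recall the notions in the statement of the theorem (Hu et al. 2025, Definitions 3.1–3.4).

**Definition 3.1 (Induction task).** An *induction task* $T=\langle\overline B,E^+,E^-\rangle$ consists of a poss-NLP $\overline B$ and two sets of interpretations, the *positive* and the *negative examples*. A *solution* is a poss-NLP $\overline H$ over $\mathcal A$ and $\mathcal Q$ such that
$$
E^+\subseteq \mathit{PSM}(\overline B\sqcup\overline H)\quad\text{and}\quad E^-\cap \mathit{PSM}(\overline B\sqcup\overline H)=\emptyset .
$$

**Definition 3.2 (Incomparability, coherency and compatibility).**

1. $E^+$ is *incomparable* if no two distinct $\overline I,\overline J\in E^+$ satisfy $I\subseteq J$.
2. $\overline I$ is *coherent* with $\overline B$ if $\mathcal T_{\overline B}(\overline I)\sqsubseteq\overline I$. By the definition of $\mathcal T$, this says that $\overline I\models\overline B^I$. A set of interpretations is coherent with $\overline B$ if all its members are.
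3. $E^-$ is *compatible* with $\overline B$ unless all of the following hold:
   - (c1) $\mathit{lfp}(T_{B^{\mathcal A}})=\mathcal A$;
   - (c2) some total interpretation belongs to $E^-$;
   - (c3) no total interpretation outside $E^-$ is coherent with $\overline B$.

The first lemma puts compatibility in a more convenient form. A *witness* is a model of $\overline B^{\mathcal A}$ that is either not total or not in $E^-$.

**Lemma 3.1 (Witnesses for compatibility).** *$E^-$ is compatible with $\overline B$ if and only if there is a witness.*

The second lemma describes the operators that can be obtained by adding rules to $\overline B$.

**Definition 3.3 (Admissible operator).** A map $g$ from subsets of $\mathcal A$ to interpretations is *admissible* if

1. it is *antitone*, that is, $S\subseteq S'$ implies $g(S')\sqsubseteq g(S)$, and
2. $g(S)\models\overline B^S$ for every $S\subseteq\mathcal A$.

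An interpretation $\overline I$ is a *fixpoint* of $g$ if $g(I)=\overline I$.

For such a map and a family $\mathcal F\subseteq 2^{\mathcal A}$, put
$$
\overline H(g,\mathcal F)=\{(x\leftarrow \mathit{not}\ (\mathcal A-S),\ \alpha)\mid S\in\mathcal F,\ (x,\alpha)\in g(S)\}. \tag{1}
$$
This is a poss-NLP, since distinct pairs $(x,S)$ give distinct unweighted rules. The theorem needs only $\mathcal F=2^{\mathcal A}$. A smaller family is used in Section 4.

**Lemma 3.2 (Realisation of admissible operators).**

1. *For every poss-NLP $\overline H$, the operator $\Gamma_{\overline B\sqcup\overline H}$ is admissible.*
2. *If $g$ is admissible and $\overline H=\overline H(g,\mathcal F)$, then $\Gamma_{\overline B\sqcup\overline H}(S)=g(S)$ for every $S\in\mathcal F$.*

Solving a task therefore amounts to finding an admissible operator with the right fixpoints. If $g$ is antitone and $\overline I$ is a fixpoint, then $g(S)\sqsubseteq\overline I$ whenever $I\subseteq S$. We take the largest values that these inequalities allow:
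$$
g(S)=\inf\{\overline I\in E^+\mid I\subseteq S\}. \tag{2}
$$
When $E^+=\emptyset$, this operator is constantly $\overline M$, and we lower its value at $\mathcal A$ to a witness $\overline W$:
$$
g(\mathcal A)=\overline W,\qquad g(S)=\overline M\quad\text{for } S\ne\mathcal A. \tag{3}
$$
Reading off the fixpoints gives the theorem.

**Theorem 3.1 (Existence of a solution; Hu et al. 2025).** *Let $\mathcal A$ be finite and $\mathcal Q$ a finite chain. A task $\langle\overline B,E^+,E^-\rangle$ has a solution if and only if*

- *(C1) $E^+$ is incomparable,*
- *(C2) $E^+$ is coherent with $\overline B$,*
- *(C3) $E^-$ is compatible with $\overline B$, and*
- *(C4) $E^+\cap E^-=\emptyset$.*

**Example 3.1.** For the task of Example 1.1, formula (2) gives the operator shown there. With $\mathcal F=\{\{b\},\{a\}\}$, formula (1) gives the solution
$$
\{(b\leftarrow \mathit{not}\ a,\ 0.4),\ (a\leftarrow \mathit{not}\ b,\ 0.6),\ (b\leftarrow \mathit{not}\ b,\ 0.6)\}.
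$$

Now let $\mathcal A=\{a\}$, $\mathcal Q=\{0.4,0.6\}$, $\overline B=\{(a\leftarrow,\ 0.4)\}$ and $E^+=\emptyset$. The models of $\overline B^{\mathcal A}$ are $\{(a,0.4)\}$ and $\{(a,0.6)\}$. If only the first is negative, the second is a witness, and $\{(a\leftarrow,\ 0.6)\}$ is a solution. If both are negative, there is no witness and no solution.

## 4 An Algorithm for Computing Induction Solutions

This section is not needed for Theorem 3.1. It shows that the construction can be carried out efficiently.

Whether an example $\overline I$ is stable depends only on the value of the operator at $I$, so $\mathcal F$ needs just one set per example. It remains to find a witness. For an interpretation $\overline K$, let
$$
\mathit{cl}(\overline K)=\mathit{Cn}\big(\overline B^{\mathcal A}\cup\{(x\leftarrow,\ \alpha)\mid(x,\alpha)\in\overline K\}\big).
$$
By (M1), this is the least model of $\overline B^{\mathcal A}$ above $\overline K$.

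**Algorithm 1.** *Input:* a task $\langle\overline B,E^+,E^-\rangle$. *Output:* a solution, or **fail**.

1. If (C1), (C2) or (C4) is false, return **fail**.
2. Look for a witness $\overline W$ among $\mathit{cl}(\emptyset)$ and the interpretations $\mathit{cl}(\overline V\sqcup\{(x,\alpha)\})$, where $\overline V\in E^-$, $x\in\mathcal A$ and $\alpha\in\mathcal Q$. If there is none, return **fail**.
3. Let $g$ be given by (2) if $E^+\neq\emptyset$, and by (3) otherwise.
4. Return $\overline H(g,\mathcal F)$, where $\mathcal F=\{I\mid\overline I\in E^+\cup E^-\}$.

**Proposition 4.1 (Correctness and running time).** *Algorithm 1 fails exactly when the task has no solution. Otherwise it returns a solution with at most $|\mathcal A|(|E^+|+|E^-|)$ rules. It runs in polynomial time when $\mathcal A$, $\mathcal Q$, $\overline B$, $E^+$ and $E^-$ are listed explicitly.*

## 5 Related Work

### 5.1 Induction under stable model semantics

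For unweighted normal programs, Otero (2001) characterised the hypotheses that solve an induction problem under stable models. Law et al. (2018) analysed the complexity of deciding solvability in several frameworks for learning answer set programs.

The weighted task and the statement of Theorem 3.1 are due to Hu et al. (2025). Their proof rests on nine auxiliary results, namely their Propositions 2.3 and 3.1–3.5, Corollaries 2.1 and 3.1, and Lemma 3.1. It also uses the correspondence between weighted and ordinary stable models of Nicolas et al. (2006). Sufficiency is shown in four cases, with three different hypotheses made from a supporting program *PPE* and a blocking program *PNE*.

The rules in (1) have the same shape as those of *PPE*. The difference is that we use them to prescribe the operator at arbitrary sets of atoms. This has three effects.

- No separate blocking program is needed. Under (C1), the fixpoints of (2) are exactly the positive examples, provided there is at least one.
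- The background is handled once, by the condition $g(S)\models\overline B^S$, and ordinary stable models play no role.
- The three cases arising from compatibility become a single choice of witness.

The resulting programs can be larger: (1) may spend $|\mathcal A|$ rules on a negative example, where *PNE* spends at most one.

### 5.2 Representation of operators and antichains

Marek and Remmel (2009, Proposition 4.5) showed that every antitone, lower half-continuous operator on the subsets of a denumerable set of atoms is the Gelfond–Lifschitz operator of a normal program. Formula (1) is their program with weights added, and Lemma 3.2 extends their argument, for finitely many atoms, to a background program.

It is classical that the Gelfond–Lifschitz operator is antitone, and hence that stable models form an antichain. The converse problem of representing a given antichain was studied by Marek et al. (1997) for default logic, and by Costantini and Provetti (2005) for programs with negative bodies and auxiliary atoms. Formula (2) is an instance of the usual extension of a partially defined antitone map into a complete lattice.

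## 6 Concluding Remarks

For finitely many atoms and a finite chain of weights, the operators obtainable by extending a background poss-NLP are exactly the admissible ones. This turns the existence theorem of Hu et al. into a short calculation of fixpoints, and it leads to a polynomial-time construction for explicitly listed tasks.

The argument does not address solutions with the fewest rules. It also depends on allowing arbitrary negative bodies in a hypothesis. Describing the obtainable operators under a language bias is a natural next question.

## Appendix: Proofs

**Lemma 3.1 (Witnesses for compatibility).** *$E^-$ is compatible with $\overline B$ if and only if there is a witness.*

*Proof.* If $\overline I\models\overline B^{\mathcal A}$, then $I$ is closed under $B^{\mathcal A}$. Conversely, a set closed under $B^{\mathcal A}$ becomes a model of $\overline B^{\mathcal A}$ when all its atoms get weight $\mu$. So (c1) says that every model of $\overline B^{\mathcal A}$ is total.

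Condition (c3) says that every total model of $\overline B^{\mathcal A}$ lies in $E^-$. It implies (c2), because $\overline M$ is a total model. Hence the three conditions together say that every model of $\overline B^{\mathcal A}$ is total and lies in $E^-$, that is, that there is no witness. ∎

**Lemma 3.2 (Realisation of admissible operators).**

1. *For every poss-NLP $\overline H$, the operator $\Gamma_{\overline B\sqcup\overline H}$ is admissible.*
2. *If $g$ is admissible and $\overline H=\overline H(g,\mathcal F)$, then $\Gamma_{\overline B\sqcup\overline H}(S)=g(S)$ for every $S\in\mathcal F$.*

*Proof.* By (M1) and (M3), $\Gamma_{\overline B\sqcup\overline H}(S)$ is the least common model of $\overline B^S$ and $\overline H^S$.

*Part 1.* In particular, it is a model of $\overline B^S$. By (M2), enlarging $S$ keeps every common model, so the least one can only decrease.

*Part 2.* Let $S\in\mathcal F$. The rules that (1) attaches to $S'\in\mathcal F$ survive in the reduct $\overline H^S$ exactly when $S\subseteq S'$, and they become facts. So $\overline I\models\overline H^S$ if and only if $g(S')\sqsubseteq\overline I$ for all $S'\in\mathcal F$ containing $S$. Since $g$ is antitone and $S\in\mathcal F$, this holds if and only if $g(S)\sqsubseteq\overline I$. Thus $g(S)$ is the least model of $\overline H^S$. It is also a model of $\overline B^S$, so it is the least common model. ∎

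**Theorem 3.1 (Existence of a solution).** *Let $\mathcal A$ be finite and $\mathcal Q$ a finite chain. A task $\langle\overline B,E^+,E^-\rangle$ has a solution if and only if (C1)–(C4) hold.*

*Proof.* By Lemma 3.2 with $\mathcal F=2^{\mathcal A}$, a solution exists if and only if the fixpoints of some admissible $g$ include all positive examples and no negative example.

($\Longrightarrow$) Let $g$ be such an operator.

- (C1) Let $\overline I,\overline J\in E^+$ with $I\subseteq J$. Then $\overline J=g(J)\sqsubseteq g(I)=\overline I$. Hence $J=I$, and so $\overline J=g(J)=g(I)=\overline I$.
- (C2) Each $\overline I\in E^+$ satisfies $\overline I=g(I)\models\overline B^I$.
- (C3) The interpretation $g(\mathcal A)$ is a model of $\overline B^{\mathcal A}$. If it is total, then it is a fixpoint, and so it is not in $E^-$. Thus it is a witness, and Lemma 3.1 applies.
- (C4) Positive examples are fixpoints and negative examples are not.

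($\Longleftarrow$) Assume (C1)–(C4).

**Case 1:** $E^+\neq\emptyset$. Let $g(S)=\inf\{\overline I\in E^+\mid I\subseteq S\}$. Enlarging $S$ only adds terms to the infimum, so $g$ is antitone. Each term $\overline I$ is a model of $\overline B^I$ by (C2), and hence of $\overline B^S$ by (M2). So $g(S)\models\overline B^S$ by (M1), and $g$ is admissible.

For $\overline I\in E^+$, the only term in $g(I)$ is $\overline I$, by (C1). So every positive example is a fixpoint.

Conversely, let $\overline J=g(J)$. If this infimum had no terms, then $\overline J=\overline M$, so $J=\mathcal A$ and every positive example would be a term, a contradiction. So some $\overline I\in E^+$ has $I\subseteq J$ and $\overline J\sqsubseteq\overline I$. Then $J=I$, and $\overline J=g(I)=\overline I$.

The fixpoints of $g$ are therefore exactly the positive examples, and none of them is negative by (C4).

**Case 2:** $E^+=\emptyset$. By (C3) and Lemma 3.1 there is a witness $\overline W$. Let $g(\mathcal A)=\overline W$, and $g(S)=\overline M$ for $S\ne\mathcal A$. This map is antitone. It is admissible because $\overline W\models\overline B^{\mathcal A}$ and $\overline M$ is a model of every definite program.

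A fixpoint $\overline J$ with $J\ne\mathcal A$ would equal the total interpretation $\overline M$, which is impossible. So any fixpoint is total and equals $\overline W$. A total witness is not in $E^-$. ∎

**Proposition 4.1 (Correctness and running time).** *Algorithm 1 fails exactly when the task has no solution. Otherwise it returns a solution with at most $|\mathcal A|(|E^+|+|E^-|)$ rules. It runs in polynomial time when $\mathcal A$, $\mathcal Q$, $\overline B$, $E^+$ and $E^-$ are listed explicitly.*

*Proof.* We first show that step 2 finds a witness if there is one. Let $\overline W$ be a $\sqsubseteq$-minimal witness, and suppose that it is not the least model $\mathit{cl}(\emptyset)$. Choose $\overline V$ maximal among the models of $\overline B^{\mathcal A}$ strictly below $\overline W$. Then $\overline V$ is not a witness, so $\overline V\in E^-$. Choose $x$ with $\overline V(x)<\overline W(x)$. The model $\mathit{cl}(\overline V\sqcup\{(x,\overline W(x))\})$ is strictly above $\overline V$ and is at most $\overline W$. By maximality it equals $\overline W$, so $\overline W$ is one of the candidates in step 2.

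By Lemma 3.1 and Theorem 3.1, the algorithm therefore fails exactly on unsolvable tasks.

Otherwise, let $\overline H$ be its output. By Lemma 3.2, $\Gamma_{\overline B\sqcup\overline H}(I)=g(I)$ for every example $\overline I$. So an example is a poss-stable model of $\overline B\sqcup\overline H$ exactly when it is a fixpoint of $g$. By the proof of Theorem 3.1, $\overline H$ is a solution. Each member of $\mathcal F$ contributes at most $|\mathcal A|$ rules.

Step 1 consists of comparisons between examples and direct checks of rules. Step 2 computes at most $1+|E^-||\mathcal A||\mathcal Q|$ closures. Each is obtained by iterating the immediate consequence operator from $\emptyset$, with at most $|\mathcal A||\mathcal Q|$ strict increases. Steps 3 and 4 evaluate $g$ only on $\mathcal F$. All of this takes polynomial time. ∎
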